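# How much do negative weights matter? A sharp bound for two-way fixed effects regressions with a binary treatment in balanced panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under common trends, a two-way fixed effects regression estimates a weighted sum of treatment effects, and the negative weights add up to some number $-\nu$. We show what this number guarantees when the treatment is binary and the panel is balanced. Suppose that no untreated cell has a fitted treatment above one, as is true in every staggered design. Then the coefficient cannot have the opposite sign to all the effects unless the population within $R^2$ is at most $2\nu$. Moreover, with homoskedastic and uncorrelated errors, negative weights can be eliminated at a cost of at most a fraction $2\nu$ of the sample. Both bounds are sharp over this class of designs. They hold in all other binary designs once $\nu$ also counts the untreated cells fitted above one. A guarantee that is uniform over binary designs exists for $\nu<1/2$, and fails from $1/2$ onwards.

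**Keywords:** fixed effects, negative weights, heterogeneous treatment effects, difference-in-differences, sign reversal.

**JEL Codes:** C21, C23

## 1 Introduction

Researchers often evaluate a policy by regressing an outcome on a treatment, group fixed effects, and period fixed effects. De Chaisemartin and D'Haultfœuille (2020), hereafter CD, show that under common trends the coefficient of this two-way fixed effects (FE) regression estimates a weighted sum of treatment effects. Some weights may be negative, so the coefficient may be positive while every effect is negative. CD advise computing the weights, and their applications report the sum of the negative ones, which we denote by $-\nu$.

This number comes without a scale. Any $\nu>0$ allows a sign reversal if the effects are dispersed enough. CD compute the dispersion required, and leave it to the researcher to judge whether it is plausible. They also observe that robust estimators may be noisier than the FE estimator. Two questions remain. How far can negative weights mislead before the damage shows in the regression's own fit? And how much precision do they buy?

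We show that both questions have the same answer. We consider a binary treatment, which may switch on and off, and a panel whose groups have constant relative sizes. An estimator is called convex if it is linear in the outcomes and unbiased for a convex combination of the treated cells' effects. Let $\eta$ be the efficiency of the best convex estimator relative to the FE estimator, under homoskedastic and uncorrelated errors. A projection argument shows that $1-\eta$ is also the largest within $R^2$ compatible with a sign reversal, whatever the dependence between the errors. Our main result is that

$$1-\eta\;\le\;2\bar\nu. \tag{1}$$

Negative weights come from treated cells whose treatment, as fitted by the fixed effects, exceeds one. The quantity $\bar\nu$ is computed like $\nu$, but it also counts untreated cells of this kind. It equals $\nu$ in every staggered adoption design, and in many other designs.

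Inequality (1) does not involve the number of groups, the number of periods, or any bound on the heterogeneity of the effects. If $\bar\nu=0.02$, a population within $R^2$ above 4% rules out a sign reversal. Under the error structure above, a convex estimator then also retains 96% of the precision of the FE estimator. That estimator is itself an FE regression, run after dropping some treated cells.

The constant 2 is optimal. For every $\nu_0\in(0,1)$, we construct designs with $\bar\nu=\nu\to\nu_0$ and $1-\eta\to\min(2\nu_0,1)$. When the negative weights reach one half, the regression can fit almost perfectly, with a coefficient close to one, although no effect is positive. Conversely, $\eta\ge 1/2-\nu$ in every design we consider, whether or not $\bar\nu=\nu$. One half is therefore the exact threshold for the sum that researchers report.

Our results concern the sign of the effects and their convex combinations. They do not imply that the FE coefficient is close to the average effect on the treated (ATT).

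Our paper is related to three literatures. The first develops heterogeneity-robust estimators of a prespecified parameter, following CD and Goodman-Bacon (2021). It includes Callaway and Sant'Anna (2021), and the efficiency results of Borusyak, Jaravel and Spiess (2024) and Chen, Sant'Anna and Xie (2025).

The second lets precision determine the parameter, as in Crump et al. (2009). The closest paper is Arkhangelsky and Imbens (2022). They define the class of convex weights that we use, characterize the designs in which it is not empty, and select weights by quadratic programming. We claim no novelty for that idea. Our contribution is inequality (1), its sharpness, and its consequences.

The third assesses the robustness of the FE regression. Kwon and Sun (2026) construct confidence intervals under a bound on the variance of the effects. Halkiewicz (2026) combines the dispersion of the weights with a pilot estimate of heterogeneity, and Jakiela (2021) looks for heterogeneity in residualized outcomes. Cinelli and Hazlett (2020) use a partial $R^2$ to measure robustness to omitted variables. To our knowledge, no earlier result bounds the fit under a sign reversal, or the cost of convexity, by the sum of the negative weights.

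Section 2 presents the set-up, and Section 3 the bound. Section 4 studies the convex estimator. Section 5 shows why two of our assumptions are needed, and Section 6 applies the bound to published numbers. Proofs are in the appendix.

## 2 Set up

There are $G$ groups and $T$ periods. Cell $(g,t)$ has $N_{g,t}$ observations, and $N=\sum_{g,t}N_{g,t}$. Its treatment is $D_{g,t}$, its average outcome is $Y_{g,t}$, and its average potential outcomes are $Y_{g,t}(0)$ and $Y_{g,t}(1)$. Outcomes have finite variances. All expectations and variances of outcomes are conditional on the array $D$ of treatments. We let $\Delta_{g,t}=E[Y_{g,t}(1)-Y_{g,t}(0)]$.

For two $G\times T$ arrays $V$ and $V'$, let

$$\langle V,V'\rangle=\sum_{g,t}\frac{N_{g,t}}{N}V_{g,t}V'_{g,t},\qquad \|V\|^2=\langle V,V\rangle .$$

Products and functions of arrays are taken cell by cell. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. The $N_{g,t}$-weighted group, period, and overall averages of $V$ are $V_{g,.}$, $V_{.,t}$, and $V_{.,.}$.

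An array is *additive* if it has the form $\alpha_g+\lambda_t$. It is *centered* if it is orthogonal to all additive arrays. We let $\ddot V$ denote the projection of $V$ on the centered arrays.

**Assumption 1** *(Balanced panel)* All the $N_{g,t}$ are positive, and for $t\ge2$, $N_{g,t}/N_{g,t-1}$ is the same in every group.

Groups may differ in size, but their shares of the sample are constant over time. CD use this condition in their Proposition 1. It implies that $\ddot V_{g,t}=V_{g,t}-V_{g,.}-V_{.,t}+V_{.,.}$.

**Assumption 2** *(Sharp binary design)* All units in cell $(g,t)$ have the same treatment $D_{g,t}\in\{0,1\}$, and $D$ is not additive.

**Assumption 3** *(Common trends)* The array $E[Y(0)]$ is additive.

Assumption 3 follows from CD's independence, strong exogeneity, and common trends assumptions. It implies that $E[Y_{g,t}]=\alpha_g+\lambda_t+D_{g,t}\Delta_{g,t}$. The effects $\Delta_{g,t}$ are unrestricted.

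**Regression 1** *(Fixed-effects regression)* $\widehat\beta_{fe}$ is the coefficient of $D_{g,t}$ in the regression of $Y_{g,t}$ on $D_{g,t}$ and on group and period fixed effects, weighted by $N_{g,t}$. We let $\beta_{fe}=E[\widehat\beta_{fe}]$.

Let $\widehat D_{g,t}=D_{g,.}+D_{.,t}-D_{.,.}$ be the fitted treatment. Let $\varepsilon=D-\widehat D$ and $Q=\|\varepsilon\|^2>0$. Then $\widehat\beta_{fe}=\langle\varepsilon,Y\rangle/Q$, and the conditional version of CD's Theorem 1 reads

$$\beta_{fe}=\sum_{(g,t):D_{g,t}=1}\frac{N_{g,t}}{N}\,\frac{1-\widehat D_{g,t}}{Q}\,\Delta_{g,t}.$$

## 3 The sum of the negative weights

### 3.1 A bound

Let

$$\nu=\frac{\langle D,(\widehat D-1)_+\rangle}{Q},\qquad \bar\nu=\frac{\langle 1,(\widehat D-1)_+\rangle}{Q}.$$

The negative weights sum to $-\nu$. Both quantities depend only on the design, and they coincide unless some untreated cell has $\widehat D_{g,t}>1$.

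**Proposition 1** *Suppose that Assumptions 1 and 2 hold. Then $\bar\nu=\nu$ in each of the following cases:*

1. *adoption is staggered: $D_{g,t}\ge D_{g,t-1}$ for all $g$ and $t\ge 2$;*
2. *$N_{g,t}$ does not depend on $t$, and $D_{.,t}-D_{.,.}\le 1/T$ for all $t$.*

Under Assumption 3, $\langle W,Y\rangle$ is unbiased for a convex combination of the treated cells' effects, whatever the fixed effects, if and only if $W$ belongs to

$$\mathcal W=\{W:\ W\text{ is centered},\ \langle W,D\rangle=1,\ W_{g,t}\ge0\text{ whenever }D_{g,t}=1\}.$$

Let

$$\eta=\max_{W\in\mathcal W}\frac{\|\varepsilon/Q\|^2}{\|W\|^2},$$

with $\eta=0$ if $\mathcal W$ is empty. If the $Y_{g,t}$ are uncorrelated with variances $\sigma^2/N_{g,t}$, the variance of $\langle W,Y\rangle$ is $\sigma^2\|W\|^2/N$, so $\eta$ is a relative efficiency. Its definition, however, involves only the design.

**Theorem 1** *Suppose that Assumptions 1 and 2 hold. Then*

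$$\eta\ge 1-2\bar\nu\qquad\text{and}\qquad \eta\ge \tfrac12-\nu.$$

To see what must be proved, write $\varepsilon=p-U$, where $U=1-D$ and $p=1-\widehat D$. The table $p$ has the same group and period averages as $U$, but it may have negative entries. If $q$ is a nonnegative table with those averages, then $q-U$ is centered and is nonnegative on treated cells. We therefore need such a table close to $p$.

Setting the negative entries of $p$ to zero disturbs its averages. Restoring the averages creates new negative entries, and the corrections may propagate through the whole panel. We show that a squared distance of $2\langle 1,p_-\rangle$ is nevertheless always enough.

### 3.2 Robustness to heterogeneous treatment effects

Define the sample and population within $R^2$ of Regression 1 by

$$\widehat R^2=\frac{\widehat\beta_{fe}^2\,Q}{\|\ddot Y\|^2},\qquad R^2=\frac{\beta_{fe}^2\,Q}{E\big[\|\ddot Y\|^2\big]}.$$

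We say that there is a *sign reversal* if $\beta_{fe}\ne0$ and $\beta_{fe}\Delta_{g,t}\le0$ in every treated cell.

**Corollary 1** *Suppose that Assumptions 1–3 hold.*

1. *If there is a sign reversal, then $R^2\le 1-\eta\le\min(2\bar\nu,\ \nu+1/2)$.*
2. *In any design with $\eta<1$, there are potential outcomes satisfying Assumption 3 with a sign reversal and $R^2=1-\eta$.*

The heterogeneity needed to reverse the sign must appear in the residuals of the regression. When $\bar\nu$ is small, so much of it is needed that the fit must be poor. Unlike the measures in CD's Corollary 1, this check requires no view on how much heterogeneity is plausible. It also allows arbitrary heteroskedasticity and dependence.

The condition $R^2>2\bar\nu$ is only sufficient, because noise also lowers $R^2$. One can reduce the noise by first pooling the groups that have the same treatment path. This leaves $\beta_{fe}$ and $\bar\nu$ unchanged and weakly raises $R^2$. Point 4 of Theorem 3 gives an exact counterpart for $\widehat R^2$.

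### 3.3 Sharpness

**Theorem 2** *For every $\nu_0\in(0,1)$, there is a sequence of designs satisfying Assumptions 1 and 2, with $N_{g,t}=1$ and $\bar\nu=\nu$, along which*

$$\nu\to\nu_0\qquad\text{and}\qquad\eta\to\max(1-2\nu_0,\,0).$$

*For $\nu_0\ge1/2$, these designs can be taken to be staggered.*

The following example shows what happens at the threshold. Let $G=T$ be large and even. Half of the groups are always treated, one group adopts at period $T/2+1$, and the others adopt at period 2. Suppose that there is no noise, and that the effects are as follows.

| | Period 1 | Periods $2$ to $T/2$ | Later periods |
|---|---|---|---|
| The late adopter | untreated | untreated | $0$ |
| Period-2 adopters | untreated | $0$ | $-1$ |
| Always treated | $0$ | $-1$ | $-2$ |

No effect is positive. Yet the outcomes agree with a two-way model with a constant effect of $+1$ in every cell but one, the first period of the late adopter. As $T$ grows, $\beta_{fe}\to1$ and $R^2\to1$, while $\nu\to1/2$.

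Theorem 2 describes the worst case, and a design with a large $\nu$ may still have a large $\eta$. In CD's example with two groups and three periods, $\nu=1/2$ and $\eta=3/4$ when cells have equal sizes. The next section shows how to compute $\eta$ exactly.

## 4 An estimator without negative weights

For an additive array $f$, let

$$\mathcal L(f)=\langle 1-D,f^2\rangle+\langle D,(1-f)_+^2\rangle .$$

This is the least-squares criterion for fitting $D$, except that fitting a treated cell above one is not penalized. Lemma 1 in the appendix shows that $\eta=\min_f\mathcal L(f)/Q$.

**Regression 2** *(Trimmed fixed-effects regression)* Let $f$ minimize $\mathcal L$. Drop the treated cells with $f_{g,t}>1$. Then $\widehat\beta_+$ is the coefficient of $D_{g,t}$ when Regression 1 is run on the remaining cells.

**Theorem 3** *Suppose that Assumptions 1–3 hold and that $\eta>0$, as is the case if $\nu<1/2$.*

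1. *$\widehat\beta_+=\langle W_+,Y\rangle$, where $W_+$ has the smallest norm in $\mathcal W$. Hence $E[\widehat\beta_+]$ is a convex combination of the treated cells' effects.*

2. *If the $Y_{g,t}$ are uncorrelated with variances $\sigma^2/N_{g,t}>0$, then*
$$\frac{\operatorname{Var}(\widehat\beta_{fe})}{\operatorname{Var}(\widehat\beta_+)}=\eta\ge1-2\bar\nu .$$

3. *Under any covariance structure with $\operatorname{Var}(\widehat\beta_{fe})>0$,*
$$\operatorname{Var}(\widehat\beta_+-\widehat\beta_{fe})\le\kappa\,\frac{1-\eta}{\eta}\,\operatorname{Var}(\widehat\beta_{fe}),$$
*where $\kappa$ is the maximum of $\operatorname{Var}\langle V,Y\rangle/\operatorname{Var}\langle\varepsilon,Y\rangle$ over centered arrays $V$ with $\|V\|=\|\varepsilon\|$.*

4. *In every sample with $\widehat\beta_{fe}\neq0$,*
$$\left(\frac{\widehat\beta_+}{\widehat\beta_{fe}}-1\right)^2\le\frac{1-\eta}{\eta}\cdot\frac{1-\widehat R^2}{\widehat R^2}.$$
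*In particular, $\widehat\beta_+$ and $\widehat\beta_{fe}$ have the same sign whenever $\widehat R^2>2\bar\nu$.*

Point 2 says that removing the negative weights costs no more than discarding a fraction $2\bar\nu$ of the observations in each cell. It still holds if the errors also contain additive group and period shocks, because both estimators difference those out.

Estimators of a prespecified parameter carry no such guarantee. Take two groups with $N_{g,t}=1$, one never treated and one treated in the second half of the panel. Then $\bar\nu=0$, but under the errors of point 2 the variance of CD's $\mathrm{DID_M}$ estimator is $T/2$ times that of $\widehat\beta_{fe}$. With three equal groups whose treatment paths are $(0,1)$, $(1,0)$, and $(1,1)$, again $\bar\nu=0$, but the ATT is not identified.

Under normality, nonlinear procedures cannot improve on $\eta$.

**Proposition 2** *Suppose that Assumptions 1–3 hold, and that the $Y_{g,t}$ are independent and normal with known variances $\sigma^2/N_{g,t}$. Consider level-$\tau$ tests of the null that $\Delta_{g,t}\le0$ in every treated cell. Their highest power against a constant effect $\delta>0$ is*

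$$\Phi\!\left(\frac{\delta\sqrt{\eta NQ}}{\sigma}-\Phi^{-1}(1-\tau)\right),$$

*where $\Phi$ is the standard normal distribution function. If $\eta>0$, the one-sided test based on $\widehat\beta_+$ attains it.*

The one-sided test based on $\widehat\beta_{fe}$ has this power with $1$ in place of $\eta$, but it is invalid for this null when $\nu>0$.

## 5 Limits to extensions

Neither balance nor a binary treatment can simply be dropped.

First, take $G=T=k\geq 3$. Let the cells $(g,g)$ and $(g,g+1)$, with indices modulo $k$, have equal sizes, and let the relative sizes of the other cells tend to zero. Treat the $k$ diagonal cells and the cell $(k,1)$. In the limit, the diagonal cells have weight $1/(k-1)$ and cell $(k,1)$ has weight $-1/(k-1)$. Thus $\nu$ and $\bar\nu$ tend to $1/(k-1)$. However, there is an additive array equal to $1$ on the diagonal, to $k$ at $(k,1)$, and to $0$ on the other large cells. Its criterion $\mathcal L$ tends to zero, so $\eta\to0$.

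Second, take two groups and two periods, with a dose of $1$ in one cell and a small dose $\delta>0$ in the other three. The negative weights on the effects per unit of dose sum to $-2\delta/(1-\delta)$. Yet no convex estimator exists, because every cell is treated and a nonzero centered array has a negative entry.

One question remains open within our assumptions. We have not proved that $\eta\ge1-2\nu$ when some untreated cell has $\widehat D_{g,t}>1$. For those designs we have only the two bounds in Theorem 1.

## 6 Applicability

The calculations below use published numbers, and we have not re-estimated any regression. Statements about standard errors assume the errors of point 2 of Theorem 3.

CD estimate the union wage premium in a balanced panel of eight years, and report negative weights that sum to $-0.01$. By Proposition 1, $\bar\nu=\nu$ provided no year's unionization rate exceeds the overall rate by more than 12.5 percentage points. Allowing for rounding, $\eta\ge0.97$. The standard error of $\widehat\beta_+$ then exceeds that of $\widehat\beta_{fe}$ by less than 1.6%. CD's other application has a non-binary treatment, so our results do not cover it.

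Hull (2026) replicates staggered adoption specifications from 116 papers. In the median static FE specification, negative weights carry 1.4% of the total absolute weight, which corresponds to $\nu\approx0.0144$. In a staggered design with that value, no controls, and a balanced panel, a sign reversal requires $R^2<2.9\%$. Removing the negative weights raises the standard error by at most 1.5%.

## 7 Conclusion

With a binary treatment and a balanced panel, $2\bar\nu$ bounds the population within $R^2$ under a sign reversal. With homoskedastic and uncorrelated errors, it also bounds the share of precision lost by insisting on convex weights. The quantity $\bar\nu$ is the usual sum of negative weights in absolute value, unless an untreated cell is fitted above one. The factor 2 cannot be lowered, and no guarantee survives once the negative weights reach one half. Researchers who report this sum in such designs can therefore compare twice its absolute value to their within $R^2$, after checking that $\bar\nu=\nu$, and report $\widehat\beta_+$ alongside $\widehat\beta_{fe}$.

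## A Proofs

Throughout, $\Pr$ and $\mathbb E$ refer to a cell $(g,t)$ drawn with probability $N_{g,t}/N$. By Assumption 1, $g$ and $t$ are independent. Let

$$U=1-D,\qquad a_g=U_{g,.},\qquad b_t=U_{.,t},\qquad m=U_{.,.}\in(0,1),\qquad p_{g,t}=a_g+b_t-m .$$

Then $p=1-\widehat D$, $\varepsilon=p-U$, and $\bar\nu Q=\mathbb E[p_-]$. We write $a$ and $b$ for the random variables $a_g$ and $b_t$. They take finitely many values in $[0,1]$ and have mean $m$.

### Two useful lemmas

Let $\mathcal C$ be the set of arrays $-\ddot s$, where $s\ge0$ and $s=0$ on untreated cells. This cone is finitely generated, hence closed and convex. It is the set of possible values of $E[\ddot Y]$ when no treated cell has a positive effect. Let $c^*$ be the projection of $\varepsilon$ on $\mathcal C$, let $r=\varepsilon-c^*$, and let $L=\|r\|^2$. The first lemma is standard cone duality.

**Lemma 1** *Suppose that Assumption 2 holds and that all cell sizes are positive.*

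1. *$\eta=L/Q$ and $\|c^*\|^2=(1-\eta)Q$. If $L>0$, then $r/L$ has the smallest norm in $\mathcal W$.*
2. *For all $c\in\mathcal C$, $\langle\varepsilon,c\rangle\le\|c^*\|\,\|c\|$, with equality at $c=c^*$.*
3. *$L=\min_f\mathcal L(f)$, and $r=D(1-f)_+-(1-D)f$ for any minimizer $f$.*

*Proof of Lemma 1*

The projection on a closed convex cone satisfies $\langle r,c^*\rangle=0$ and $\langle r,c\rangle\le0$ for all $c\in\mathcal C$. Hence $Q=\|c^*\|^2+L$ and $\langle\varepsilon,c\rangle\le\langle c^*,c\rangle$. Point 2 follows from the Cauchy–Schwarz inequality.

The array $r$ is centered, and $\langle r,s\rangle\geq0$ for every $s$ as above, so $r\ge0$ on treated cells. Moreover, $\langle r,D\rangle=\langle r,\varepsilon\rangle=L$. If $L>0$, then $r/L\in\mathcal W$, and its squared norm is $1/L$. Conversely, every $W\in\mathcal W$ has $\langle W,c^*\rangle\le0$, so

$$1=\langle W,\varepsilon\rangle\le\langle W,r\rangle\le\|W\|\sqrt L .$$

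This proves point 1, including that $\mathcal W$ is empty if $L=0$.

Finally, $L=\min_s\|\varepsilon+\ddot s\|^2=\min_{s,f}\|D+s-f\|^2$, where $f$ is additive. By uniqueness of the projection, $D+s-f=r$ at any minimizing pair. For a given $f$, the best $s$ is $D(f-1)_+$, which yields point 3. ∎

The second lemma is the main step of the paper.

**Lemma 2** *Suppose that Assumptions 1 and 2 hold. There is an array $q\ge0$ with $q_{g,.}=a_g$ and $q_{.,t}=b_t$ for all $g$ and $t$, such that*

$$\|q-p\|^2\le2\,\mathbb E[p_-].$$

The additive table $p$, and least-squares tables with given margins, are studied by Bertrand (2026). Step 1 below uses Khinchine's classical device of writing a monotone density as a mixture of uniform densities. Step 2 is the elementary half of the theorem of Gale (1957) and Ryser (1957). Step 4 was suggested by the one-dimensional energy distance inequality (see Székely and Rizzo, 2013). The proof is self-contained.

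*Proof of Lemma 2*

**Step 1: construction of $q$.** For $v\in\mathbb R$, let $\Psi_a(v)=\mathbb E[\min(a,v)]$. This function is continuous and piecewise linear, and equals $v$ for $v\le0$. It is an increasing bijection from $(-\infty,\max a]$ to $(-\infty,m]$. Let $A$ denote its inverse. Define $\Psi_b$ in the same way, and let $B(u)=\Psi_b^{-1}(m-u)$ for $u\ge0$. For $u\in(0,m)$, let

$$\varphi(u)=\Pr(a>A(u))>0,\qquad \psi(u)=\Pr(b>B(u))>0 .$$

Except at finitely many points, $\Psi_a'(v)=\Pr(a>v)$, and likewise for $b$. As $A(0)=B(m)=0$, we have, for $u\in[0,m]$,

$$A(u)=\int_0^u\frac{dw}{\varphi(w)},\qquad B(u)=\int_u^m\frac{dw}{\psi(w)}. \tag{2}$$

Let $\xi_g(u)=1\{a_g>A(u)\}/\varphi(u)$ and $\zeta_t(u)=1\{b_t>B(u)\}/\psi(u)$. For each $u$, both have mean one. The condition $a_g>A(u)$ is equivalent to $u<\Psi_a(a_g)$, and $b_t>B(u)$ is equivalent to $u>m-\Psi_b(b_t)$. So (2) gives $\int_0^m\xi_g=a_g$ and $\int_0^m\zeta_t=b_t$. Define

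$$q_{g,t}=\int_0^m\xi_g(u)\zeta_t(u)\,du\ \ge0 .$$

Then $q_{g,.}=a_g$, $q_{.,t}=b_t$, and

$$q_{g,t}-p_{g,t}=\int_0^m(\xi_g(u)-1)(\zeta_t(u)-1)\,du .$$

Because $A$ is increasing and $B$ is decreasing, for $w<u$ we have

$$\mathbb E[(\xi_g(w)-1)(\xi_g(u)-1)]=\frac1{\varphi(w)}-1,\qquad \mathbb E[(\zeta_t(w)-1)(\zeta_t(u)-1)]=\frac1{\psi(u)}-1 .$$

By independence of $g$ and $t$,

$$\|q-p\|^2=2\iint_{0<w<u<m}\Big(\frac1{\varphi(w)}-1\Big)\Big(\frac1{\psi(u)}-1\Big)\,dw\,du .$$

Integrate one copy of this double integral over $w$ first, and the other over $u$ first. By (2),

$$\|q-p\|^2=\int_0^m\frac{(1-\psi(u))(A(u)-u)}{\psi(u)}\,du+\int_0^m\frac{(1-\varphi(u))(B(u)-m+u)}{\varphi(u)}\,du. \tag{3}$$

**Step 2: a consequence of $0\le U\le1$.** We show that for all $u\in(0,m)$,

$$\frac{A(u)}{\psi(u)}+\frac{B(u)}{\varphi(u)}\le1. \tag{4}$$

Omit the argument $u$. We have $\mathbb E[(a-A)_+]=m-u$ and $\mathbb E[(b-B)_+]=u$. Therefore,

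$$
\begin{aligned}
\varphi A+\psi B+m&=\mathbb E[a1\{a>A\}]+\mathbb E[b1\{b>B\}]\\
&=\mathbb E\big[U\,(1\{a>A\}+1\{b>B\})\big]\\
&\le\mathbb E\big[U\,(1+1\{a>A\}1\{b>B\})\big]\\
&\le m+\varphi\psi .
\end{aligned}
$$

Subtracting $m$ and dividing by $\varphi\psi$ gives (4).

**Step 3: placing the negative mass on $[0,m]$.** For $v\in\mathbb R$, let

$$K(v)=\Psi_a(v)+\mathbb E[(m-v-b)_+]=m-\Psi_b(m-v)-\mathbb E[(v-a)_+]. \tag{5}$$

The two expressions agree because $\Psi_a(v)=v-\mathbb E[(v-a)_+]$, and likewise for $b$. We have $\Psi_a(v)\ge\min(v,0)$, and $\mathbb E[(m-v-b)_+]\ge(-v)_+$ by Jensen's inequality. Hence $K\ge0$. The same argument applied to the second expression gives $K\le m$.

To each group and each period, associate a subinterval of $[0,m]$:

$$I_g=[\Psi_a(a_g),\,K(a_g)],\qquad J_t=[K(m-b_t),\,m-\Psi_b(b_t)].$$

By (5), the length of $I_g$ is the average of $p_-$ in group $g$, and the length of $J_t$ is the average of $p_-$ in period $t$. Let $\mu(w)=\Pr(w\in I_g)+\Pr(w\in J_t)$. Then

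$$\int_0^m\mu(w)\,dw=2\,\mathbb E[p_-]. \tag{6}$$

**Step 4: two covering inequalities.** We show that for all $u\in(0,m)$,

$$\int_0^u\frac{\mu(w)}{\varphi(w)}\,dw\ge(1-\psi(u))(A(u)-u), \tag{7}$$

$$\int_u^m\frac{\mu(w)}{\psi(w)}\,dw\ge(1-\varphi(u))(B(u)-m+u). \tag{8}$$

Exchange the roles of groups and periods, and replace $u$ by $m-u$. This exchanges $A$ with $B$, $\varphi$ with $\psi$, and, by (5), the intervals $I_g$ with the intervals $J_t$. It therefore suffices to prove (7).

Fix $u$. Write $\theta=A(u)$, $\psi=\psi(u)$, and $F(v)=\Pr(a\le v)$. Let

$$S=A(u)-u=\mathbb E[(\theta-a)_+]=\int_{-1}^{\theta}F(v)\,dv .$$

Let $\mathcal T=\{t:b_t\le B(u)\}$, which has probability $1-\psi$. Define

$$K_0(v)=\Psi_a(v)+\mathbb E[(m-v-b)_+1\{t\in\mathcal T\}],\qquad \gamma(v)=A\big(\min(K_0(v),u)\big).$$

Both functions are continuous and have finitely many linear pieces. We have $\Psi_a\le K_0\le K$, so

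$$\min(v,\theta)\le\gamma(v)\le\theta. \tag{9}$$

Moreover, $K_0(m-b_t)=K(m-b_t)$ for $t\in\mathcal T$, because any period $t'$ with $b_{t'}<b_t$ also belongs to $\mathcal T$.

By (2), for every group $g$,

$$\int_{I_g\cap[0,u]}\frac{dw}{\varphi(w)}=A\big(\min(K(a_g),u)\big)-\min(a_g,\theta)\ \ge\ (\theta-a_g)_+-\big(\theta-\gamma(a_g)\big).$$

For $t\in\mathcal T$, the right endpoint of $J_t$ is at least $u$, so

$$\int_{J_t\cap[0,u]}\frac{dw}{\varphi(w)}=\theta-\gamma(m-b_t).$$

The other periods contribute nonnegative amounts to the left-hand side of (7).

By (9), $\gamma=\theta$ on $[\theta,\infty)$. Hence $\theta-\gamma(w)=\int_{-1}^{\theta}1\{w\le v\}\gamma'(v)\,dv$ for all $w\ge-1$. As $a\ge-1$ and $m-b\ge-1$, averaging the last two displays gives

$$\int_0^u\frac{\mu(w)}{\varphi(w)}\,dw\ \ge\ S-\int_{-1}^{\theta}e(v)\gamma'(v)\,dv, \tag{10}$$

where

$$e(v)=F(v)-\Pr(m-b\le v,\ t\in\mathcal T)\ \le F(v).$$

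We claim that for all but finitely many $v\in(-1,\theta)$,

$$e(v)\gamma'(v)\le\psi\Big[F(v)\big(1-F(v)\big)+F(\gamma(v))^2\,\gamma'(v)\Big]. \tag{11}$$

This is clear on the pieces where $\gamma$ is constant. In the interior of any other piece, $\gamma<\theta$, so $\Psi_a(\gamma(v))=K_0(v)$. Let $x=F(\gamma(v))$. Then $x<1$ because $\theta<\max a$, and $x\ge F(v)$ by (9). Let $e=e(v)$ and $d=K_0'(v)$. Outside finitely many points, the chain rule gives $(1-x)\gamma'(v)=d$, and

$$d=1-F(v)-\Pr(m-b>v,\ t\in\mathcal T)=\psi-e .$$

For all real $d$, $e$, and $x$,

$$(d+e)\big[e(1-x)^2+d\,x^2\big]-d\,e=\big[e(1-x)-d\,x\big]^2\ge0 .$$

Using $d+e=\psi$ and dividing by $1-x$, we get

$$e\,\gamma'(v)\le\psi\big[e(1-x)+x^2\gamma'(v)\big].$$

Finally, $e(1-x)\le F(v)(1-x)\le F(v)(1-F(v))$. This proves (11).

By (9), $\gamma(\theta)=\theta$ and $\gamma(-1)\in[-1,\theta]$. A change of variables, which does not require $\gamma$ to be monotone, gives

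$$\int_{-1}^{\theta}F(\gamma(v))^2\gamma'(v)\,dv=\int_{\gamma(-1)}^{\theta}F^2\le\int_{-1}^{\theta}F^2 .$$

Integrating (11) therefore yields

$$\int_{-1}^{\theta}e\,\gamma'\le\psi\int_{-1}^{\theta}\big[F(1-F)+F^2\big]=\psi S .$$

Together with (10), this proves (7).

**Step 5: conclusion.** We have

$$
\begin{aligned}
\|q-p\|^2&\le\int_0^m\frac1{\psi(u)}\int_0^u\frac{\mu(w)}{\varphi(w)}\,dw\,du+\int_0^m\frac1{\varphi(u)}\int_u^m\frac{\mu(w)}{\psi(w)}\,dw\,du\\
&=\int_0^m\mu(w)\left[\frac{B(w)}{\varphi(w)}+\frac{A(w)}{\psi(w)}\right]dw\\
&\le2\,\mathbb E[p_-].
\end{aligned}
$$

The first inequality follows from (3), (7), and (8). The equality follows from Tonelli's theorem and (2). The last inequality follows from (4) and (6). ∎

### Proof of Proposition 1

Let $(g,t)$ be untreated. We must show that $\widehat D_{g,t}\le1$, or equivalently that $m\le a_g+b_t$.

In the first case, take any untreated cell $(g',t')$. If $t'\le t$, then $(g,t')$ is untreated. If $t'>t$, then $(g',t)$ is untreated. Thus $U_{g',t'}\le U_{g,t'}+U_{g',t}$ for all $(g',t')$, and averaging gives the result.

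In the second case, $D_{g,.}\le1-1/T$, so $\widehat D_{g,t}\le1$. ∎

### Proof of Theorem 1

*Proof of the first inequality*

Let $q$ be as in Lemma 2. The array $q-U$ is centered, and it is nonnegative on treated cells. Hence $\langle q-U,c^*\rangle\le0$. As $\varepsilon=(q-U)+(p-q)$,

$$\|c^*\|^2=\langle\varepsilon,c^*\rangle\le\langle p-q,c^*\rangle\le\|q-p\|\,\|c^*\|.$$

By Lemmas 1 and 2, $(1-\eta)Q=\|c^*\|^2\le\|q-p\|^2\le2\bar\nu Q$.

*Proof of the second inequality*

Draw two cells $(g,t)$ and $(g',t')$ independently, and let $\Box V=V_{g,t}-V_{g,t'}-V_{g',t}+V_{g',t'}$. We have $\Box V=\Box\ddot V$, and the four terms of $\Box\ddot V$ are orthogonal. Hence $\mathbb E[(\Box V)^2]=4\|\ddot V\|^2$.

Write $c^*=-\ddot s$, with $s\ge0$ and $s=0$ on untreated cells. Take $V=D+s$, so that $\ddot V=r$. Let $\mathcal E$ be the event that $(g,t)$ and $(g',t')$ are untreated, while $(g,t')$ and $(g',t)$ are treated. On $\mathcal E$, $\Box V\le-2$. Exchanging $t$ and $t'$ gives a disjoint event with the same probability, on which $\Box V\ge2$. Therefore $4L\ge8\Pr(\mathcal E)$.

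Conditional on an untreated cell $(g,t)$, the union bound shows that $\mathcal E$ has probability at least $(m-a_g-b_t)_+$. Thus

$$\eta Q=L\ge2\,\mathbb E[Up_-]=2(\bar\nu-\nu)Q .$$

Combined with the first inequality, this gives $\eta\ge1-2\nu-\eta$. ∎

### Proof of Corollary 1

Changing the sign of the outcome if needed, suppose that $\beta_{fe}>0$. Under a sign reversal, Assumption 3 implies that $c=E[\ddot Y]$ belongs to $\mathcal C$. By Lemma 1,

$$0<\beta_{fe}Q=\langle\varepsilon,c\rangle\le\sqrt{(1-\eta)Q}\,\|c\|.$$

By Jensen's inequality, $\|c\|^2\le E[\|\ddot Y\|^2]$. Hence $R^2\le1-\eta$, and point 1 follows from Theorem 1.

For point 2, write $c^*=-\ddot s$ as above, and take $Y(0)=0$ and $Y(1)=-s$. Then $\ddot Y=c^*$, so $\beta_{fe}=R^2=1-\eta>0$, while no effect is positive. ∎

### Proof of Theorem 2

Fix integers $h\ge1$ and $\ell\ge0$, and a real number $\rho\in[h/(2h+\ell),1)$. Let $G=T=h+n+k$, where $n\to\infty$ and $k/G\to\rho$. Divide the groups into consecutive classes I, II, and III of sizes $h$, $n$, and $k$, and divide the periods in the same way.

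The untreated cells are those in I×I, I×II, and II×I, together with the cells of II×II such that $(t-g)\bmod n\in\{0,\dots,\ell-1\}$. The design is staggered if $\ell=0$.

In classes I, II, and III, $Ga_g$ equals $h+n$, $h+\ell$, and $0$ respectively. The same holds for $Gb_t$. Moreover,

$$Gm=\frac{h^2+2hn+\ell n}{G}\to m_0:=(1-\rho)(2h+\ell)\le h+\ell .$$

For large $n$, $p$ is therefore positive on II×II and on every cell whose group or period is in class I. These cells include all the untreated ones, so $\bar\nu=\nu$.

On II×III and III×II, $Gp\to h+\ell-m_0\ge0$. On III×III, $Gp\to-m_0$. Hence $G\,\mathbb E[p_-]\to\rho^2m_0$. Next,

$$Q=\|U\|^2-\|p\|^2=m-\mathbb E[a^2]-\mathbb E[b^2]+m^2,$$

so $GQ\to m_0-2h(1-\rho)^2=(1-\rho)(\ell+2h\rho)$. It follows that

$$\nu\to\frac{\rho^2(2h+\ell)}{\ell+2h\rho}. \tag{12}$$

Let $f_{g,t}=1+\chi_g+\chi_t$, where $\chi$ equals $-1$, $0$, and $1$ on classes I, II, and III. Then $f\ge1$ on every treated cell. On untreated cells, $f=0$ except in I×I and II×II, where $f^2=1$. Thus $\mathcal L(f)=(h^2+\ell n)/G^2$, and Lemma 1 gives

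$$\limsup\eta\le\frac{\ell}{\ell+2h\rho}. \tag{13}$$

If $\nu_0\ge1/2$, take $\ell=0$ and $\rho=\nu_0$. Then (12) and (13) give $\nu\to\nu_0$ and $\eta\to0$.

Otherwise, take $\rho=h/(2h+\ell)$. The limit in (12) becomes

$$\nu_1=\frac{h\rho}{\ell+2h\rho}=\frac1{1+(1+\ell/h)^2},$$

and the bound in (13) equals $1-2\nu_1$. By Theorem 1, $\eta\to1-2\nu_1$. The values of $\nu_1$ are dense in $(0,1/2]$, so a diagonal sequence gives the result. ∎

### Proof of Theorem 3

By point 3 of Lemma 1, $r$ vanishes on the dropped cells and equals $D-f$ on the others. It is also centered. It is therefore the residual from regressing $D$ on the fixed effects in the remaining cells. By the Frisch–Waugh theorem, $\widehat\beta_+=\langle r,Y\rangle/L$. Points 1 and 2 now follow from Lemma 1 and Theorem 1, with $W_+=r/L$.

Let $V=W_+-\varepsilon/Q$. This array is centered and orthogonal to $\varepsilon$, so

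$$\|V\|^2=\frac1L-\frac1Q=\frac{1-\eta}{\eta}\,\|\varepsilon/Q\|^2 .$$

As $\widehat\beta_+-\widehat\beta_{fe}=\langle V,Y\rangle$, point 3 follows from the definition of $\kappa$.

Finally, $\langle V,Y\rangle=\langle V,\ddot Y-\widehat\beta_{fe}\varepsilon\rangle$, and

$$\|\ddot Y-\widehat\beta_{fe}\varepsilon\|^2=\widehat\beta_{fe}^2\,Q\,\frac{1-\widehat R^2}{\widehat R^2}.$$

The Cauchy–Schwarz inequality gives the bound in point 4. If $\widehat R^2>2\bar\nu$, then $\widehat R^2>1-\eta$ by Theorem 1, so that bound is strictly below one. ∎

### Proof of Proposition 2

Let $M_1$ be the value of $E[Y]$ under the alternative, so that $\ddot M_1=\delta\varepsilon$. Let $M_0=M_1-\delta r$. Then $\ddot M_0=\delta c^*\in\mathcal C$, so $M_0$ is a value of $E[Y]$ allowed by the null. By the Neyman–Pearson lemma, a test with size at most $\tau$ at $M_0$ has power at most

$$\Phi\big(\sqrt N\,\|M_1-M_0\|/\sigma-\Phi^{-1}(1-\tau)\big)$$

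at $M_1$. As $\|M_1-M_0\|=\delta\sqrt{\eta Q}$, this is the stated bound.

If $\eta=0$, the bound equals $\tau$, and a purely randomized test attains it. If $\eta>0$, then $\widehat\beta_+$ is normal with variance $\sigma^2/(\eta NQ)$. Its mean is at most zero under the null and equals $\delta$ under the alternative. The one-sided test based on $\widehat\beta_+$ therefore has level $\tau$ and attains the bound. ∎
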